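\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}

\title[Shared and Private Unknown Exponents and Coefficients]{Limits of Adaptive Stabilization with Shared and Private Unknown Exponents and Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The critical exponents of discrete-time adaptive control, $4$ for an unknown
coefficient and $3\sqrt3/2$ for an unknown coefficient and exponent, concern a
plant that is learned from its own trajectory. We ask what becomes of these
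limits when one controller operates several uncoupled scalar plants that have
some unknown parameters in common. Each drift is a sum of power laws. Each
coefficient and each exponent may be known, private to one plant, or shared. We
consider nominal parameters at which the exponents within a plant are distinct
and every unknown exponent has a nonzero coefficient. We give a polynomial
condition, indexed by the subsets of plants, that is necessary for local robust
stabilization. It is also sufficient when every plant with $s$ shared
parameters is one of at least $s$ plants of the same form, which is no
restriction if $s\le1$. Both statements also hold under Gaussian noise. In the
condition, all private parameters of a plant count, but its shared parameters
count as at most one. Plants that no feedback law can stabilize separately can
be stabilizable together, even when they have only their exponents, or only one
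coefficient, in common. Under bounded disturbances such a gain requires probing.
Every stabilizing law must, on some trajectories, drive a plant from rest to
arbitrarily large states, and no certainty-equivalence law succeeds.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In discrete time, feedback can overcome parameter uncertainty only if the
nonlinearity of the plant does not grow too fast. Write
$\phi_b(y)=\operatorname{sgn}(y)|y|^b$. If the drift is $a\phi_b(y)$ with $a$
unknown and $b$ known, stabilization is possible exactly when $b<4$. Guo
\cite{Guo1997} proved this under Gaussian noise, and Li and Xie
\cite{LiXie2006} proved it under bounded disturbances. Liu \cite{LiuExponent}
recently showed that the critical value falls to $3\sqrt3/2$ when $b$ is
unknown as well.

The loss occurs because one transition cannot separate a coefficient from an
exponent, and the state keeps growing while the controller waits for a second.
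An exponent, however, often describes a material or a mechanism and is common
to many devices, while a coefficient describes an individual device. Is the
loss then a property of the uncertainty, or of having a single trajectory to
learn from? More generally, which parameters must plants have in common before
their pooled data enlarge the range of growth that feedback can stabilize?

We study the plants
\begin{equation}\label{eq:system}
 y^i_{t+1}=f_i(\theta,y^i_t)+u^i_t+w^i_{t+1},
 \qquad
 f_i(\theta,y)=\sum_{k=1}^{m_i}a_{ik}\phi_{b_{ik}}(y),
 \qquad 1\le i\le N.
\end{equation}
Each $a_{ik}$ and each $b_{ik}$ is either a known constant or a coordinate of
an unknown vector $\theta$. A coordinate may belong to one plant or to several.
The plants do not act on one another, and one controller observes all of them.

Adding a plant supplies data, but it also adds a state that must stay bounded
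and possibly new unknowns. Its data are precise enough to help only when its
state is large, and then it is exposed to the same instability. The controller
must decide which plants to excite, how strongly, and how to bring them back.

For one plant with several unknown coefficients and known exponents,
stabilizability is decided by the sign of a polynomial. Xie and Guo
\cite{XieGuo1999} found the obstruction. The criterion was proved in
\cite{LiXieGuo2006} for bounded disturbances and in \cite{LiLam2013} for
Gaussian noise; see \cite{LiuLi} for more general regressors. For nonlinear
parameterizations with several unknowns, \cite{LiGuo2011} gives a necessary
condition and a different sufficient one. A polynomial criterion for known
exponents and an unknown input gain was obtained in \cite{LiuGain}. The limits
in \cite{Guo1997,LiLam2013,LiuExponent} are attained by laws that cancel an
estimate of the drift, without the probing considered in dual control
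\cite{Feldbaum}. In a scalar minimax problem, probing has even been shown to be
suboptimal \cite{Ho}.

For several plants, common parameters have been used to obtain parameter
convergence in continuous time \cite{WensingSlotine} and to reduce regret in
linear-quadratic control \cite{LeeEtAl}. The question closest to ours is due to
Li and Shi \cite[Example~2]{LiShi}. They ask whether two uncoupled copies of a
plant with an unknown Lipschitz drift can exceed the limit for one copy by
pooling their information. We treat the parametric counterpart, with partial
sharing, and do not address their nonparametric class.

For stabilization, we send all plants through a finite train of large pulses.
At each growth rate of the pulses, some plant can learn fast enough by itself.
It is kept far above the others and measures their shared parameters for them.
This role may pass from one plant to another as the rate is lowered. Pulses of
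decreasing growth rate, chosen so that one term dominates an interpolation
determinant, were used for one plant in \cite{LiuGain}. For the converse, we
move one shared parameter and hide the change behind the private parameters of
every plant that uses it. This extends the directions that are invisible to
recent observations in \cite{LiuExponent}. The parameter is drawn at random,
as in \cite{Guo1997,XieGuo1999}, and we use the integration by parts that
underlies the van Trees inequality \cite{GillLevit}.

Our results hold at regular parameter points, where the exponents within each
plant are distinct and unknown exponents have nonzero coefficients. They are
the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We give a polynomial condition that is necessary for local robust
stabilization under every pattern of known, private, and shared parameters. It
is sufficient when each plant with $s$ shared parameters is one of at least $s$
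plants of the same form. Both statements include the boundary of the condition
and have counterparts under Gaussian noise.

\item Suppose that $N\ge2$ plants have the same $m$ unknown exponents. If
their coefficients are private and $N\ge m$, the limit is that of one plant in
which only the largest exponent remains unknown. If the coefficients are shared
too and $N\ge2m$, the critical exponent is $4$ for every $m$. We also exhibit
two plants with one common coefficient that are stabilizable together, although
one violates the limit of \cite{Guo1997,LiXie2006} and the other that of
\cite{LiuExponent}.

\item If one of the plants cannot be robustly stabilized alone, every law that
robustly stabilizes all of them must probe with unbounded amplitude. For such
systems, certainty equivalence does not attain the capability of feedback.
\end{enumerate}

Section~\ref{sec:formulation} fixes the model, and Section~\ref{sec:results}
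presents the results. Stabilization is proved in Section~\ref{sec:positive} and
impossibility in Section~\ref{sec:negative}. Section~\ref{sec:conclusion}
records what remains open. The determinant estimates and the proofs on probing
and Gaussian noise are in the appendices.

\section{Problem formulation}\label{sec:formulation}

Let $I=\{1,\ldots,N\}$ and $\theta\in\R^d$, and write $|y|=\max_i|y^i|$ for
$y\in\R^N$. Plant $i$ \emph{uses} the coordinate $q$ if one of its coefficients
or exponents is $\theta_q$. We assume that every coordinate is used, that every
plant uses some coordinate, and that no plant uses a coordinate twice. A
coordinate is \emph{private} if one plant uses it, and \emph{shared} otherwise.
The controller knows this pattern. Except in Theorem~\ref{thm:gauss}, the
disturbances satisfy
\begin{equation}\label{eq:disturbance}
 \sup_{t\ge1}|w_t|\le W
\end{equation}
for a known $W>0$.

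\begin{definition}
A feedback law is a sequence of maps $u_t=\mu_t(y_0,\ldots,y_t)\in\R^N$. It
robustly stabilizes \eqref{eq:system} over a set $\mathcal V$ if
$\sup_t|y_t|<\infty$ for all $\theta\in\mathcal V$, all $y_0\in\R^N$, and all
disturbances satisfying \eqref{eq:disturbance}. A point $\theta^0$ is locally
robustly stabilizable if some law does so over a neighborhood of $\theta^0$.
\end{definition}

For one plant these are the notions of \cite{LiuExponent}.

\begin{definition}
A point $\theta$ is \emph{regular} if the exponents of each plant are positive
and distinct, and $a_{ik}\ne0$ whenever $b_{ik}$ is unknown. If coordinate $q$
is the coefficient or the exponent of term $k$ of plant $i$, its \emph{order}
in that plant is $\beta_{iq}=b_{ik}$.
\end{definition}

The regular points form an open set. At such a point, $\partial f_i/\partial
\theta_q$ is $\phi_{b_{ik}}(y)$ or $a_{ik}\phi_{b_{ik}}(y)\log|y|$. The order is
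therefore the growth exponent of this derivative.

\begin{definition}
Two plants are \emph{alike} at a regular point if they have the same exponents
there and, in terms with equal exponents, corresponding coefficients and
corresponding exponents are both known, both private, or the same shared
coordinate.
\end{definition}

Known and private coefficients of alike plants may take different values. Only
the stabilization results use the following assumption.
\begin{enumerate}[label=\textup{(A)}]
\item A plant that uses $s$ shared coordinates is alike to at least $s$ plants,
itself included.
\end{enumerate}
It holds automatically when no plant uses more than one shared coordinate.

\section{Main results}\label{sec:results}

We state the general criterion first. We then apply it to particular patterns
of sharing, show that probing is necessary, and treat Gaussian noise.

\subsection{Exact criterion}

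For a finite list $\gamma$ of positive numbers, arranged as
$\gamma_1\ge\cdots\ge\gamma_l$, put
\[
 Q_\gamma(z)=(z-1)\sum_{r=1}^l\gamma_rz^{-r},
 \qquad
 P_\gamma(z)=z^l\bigl(z-Q_\gamma(z)\bigr).
\]
For distinct entries, $P_\gamma$ is the polynomial of
\cite{XieGuo1999,LiXieGuo2006}. The empty list has $P_\gamma(z)=z$. For
$z\ge1$, increasing an entry or adding one does not decrease $Q_\gamma(z)$.

Let $S\subset I$. Call a shared coordinate \emph{internal} to $S$ if all plants
that use it belong to $S$. For $i\in S$, let $\gamma(i,S)$ list the orders of
all private coordinates of plant $i$. If plant $i$ uses coordinates internal to
$S$, add one more entry, the largest of their orders in plant $i$. The
criterion is
\begin{equation}\label{eq:C}
 \max_{i\in S}P_{\gamma(i,S)}(z)>0
 \qquad\text{for every nonempty }S\subset I\text{ and every }z>1.
 \tag{C}
\end{equation}

\begin{theorem}\label{thm:main}
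Consider \eqref{eq:system} under \eqref{eq:disturbance}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Stabilization.} Let $\mathcal P$ be a nonempty compact set of
regular points, at each of which \textup{(A)} and \eqref{eq:C} hold. There are
a neighborhood $\mathcal V$ of $\mathcal P$, a constant $K$, and a Borel
feedback law such that
\[
 \sup_{t\ge0}|y_t|\le K(1+|y_0|)^K
\]
for all $\theta\in\mathcal V$, all $y_0$, and all disturbances. Moreover,
$|y_t|\le W+1$ for all but at most $K$ values of $t$.

\item \emph{Impossibility.} Let \eqref{eq:C} fail at a regular point
$\theta^0$, and let $\mathcal V$ be a neighborhood of $\theta^0$. There are
$z>1$ and $Y>0$ with the following property. For every feedback law and every
initial state with $\min_i|y^i_0|\ge Y$, some $\theta\in\mathcal V$ and some
disturbance sequence satisfying \eqref{eq:disturbance} give
\[
 \log|y_t|\ge z^t,\qquad t\ge0.
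\]
\end{enumerate}
\end{theorem}

The two parts combine into a classification.

\begin{corollary}\label{cor:local}
A regular point at which \textup{(A)} holds is locally robustly stabilizable
if and only if it satisfies \eqref{eq:C}.
\end{corollary}

For $N=1$ all coordinates are private, and \eqref{eq:C} says that
$P_\gamma>0$ on $(1,\infty)$, where $\gamma$ lists all orders. The polynomials
\[
 P_{(b)}(z)=z^2-bz+b,\qquad P_{(b,b)}(z)=z^3-bz^2+b
\]
are positive there exactly when $b<4$ and $b<3\sqrt3/2$, respectively. This
recovers the thresholds of \cite{LiXie2006} and, for a nonzero nominal
coefficient, of \cite{LiuExponent}.

\subsection{Shared exponents and shared coefficients}

\begin{corollary}\label{cor:exponents}
Let $N\ge2$ and $f_i=\sum_{k=1}^ma_{ik}\phi_{b_k}$, where the exponents are
unknown and common to all plants. Consider a point with $b_1>\cdots>b_m>0$ and
nonzero coefficients.
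\begin{enumerate}[label=\textup{(\roman*)}]
\item If all coefficients are private and $N\ge m$, the point is locally
robustly stabilizable if and only if $P_{(b_1,b_1,b_2,\ldots,b_m)}>0$ on
$(1,\infty)$.
\item If the coefficients are unknown and common to all plants and $N\ge2m$,
it is locally robustly stabilizable if and only if $b_1<4$.
\item If $m=1$, at least one coefficient is known, and the others are private,
it is locally robustly stabilizable if and only if $b_1<4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assumption (A) holds in each case, and no coordinate is internal to a proper
subset of $I$. Hence $\gamma(i,S)$ is contained in $\gamma(i,I)$. In (i) every
$\gamma(i,I)$ is the stated list, and in (ii) it is $(b_1)$. In (iii), a plant
with a known coefficient has $\gamma(i,I)=(b_1)$, any other plant has
$\gamma(i,I)=(b_1,b_1)$, and all lists for proper subsets are empty or $(b_1)$.
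Thus \eqref{eq:C} holds if $b_1<4$, and it fails for $S=I$ and $z=2$ otherwise.
\end{proof}

For $m=1$, sharing only the exponent leaves the threshold at $3\sqrt3/2$,
whatever the number of plants. One plant with a known coefficient raises it to
$4$ for all of them. For general $m$, an isolated plant in (i) or (ii) has the
list $(b_1,b_1,\ldots,b_m,b_m)$, for which $Q_\gamma(z)\ge b_m(1-z^{-2m})$. It
cannot be stabilized once $b_m\ge(2m+1)^{1+1/(2m)}/(2m)$. This number tends to
$1$ as $m\to\infty$, while the threshold in (ii) stays at $4$.

\begin{example}
Take $m=2$, private coefficients, and nominal exponents $(2,1.8)$. For one
plant,
\[
 z-Q_\gamma(z)=z-2+0.2z^{-2}+1.8z^{-4},
\]
which is negative at $z=3/2$. For two plants with common exponents,
\[
 z-Q_\gamma(z)=z-2+0.2z^{-2}+1.8z^{-3}\ge\tfrac43(5.4)^{1/4}-2>0.
\]
The pair is locally robustly stabilizable, and neither plant is by itself.
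\end{example}

In \eqref{eq:C}, the plant with a positive polynomial may depend on $z$. The
next example shows that this matters.

\begin{example}\label{ex:relay}
Let
\[
 y^1_{t+1}=a\phi_4(y^1_t)+u^1_t+w^1_{t+1},
 \qquad
 y^2_{t+1}=a\phi_b(y^2_t)+u^2_t+w^2_{t+1},
\]
with $a\ne0$ shared and $b$ private. The set $S=\{1\}$ imposes no condition,
and $S=\{2\}$ requires $b<4$. For $S=\{1,2\}$ the polynomials are $(z-2)^2$ and
$z^3-bz^2+b$. The first is positive except at $z=2$, where the second equals
$8-3b$. Hence the pair is locally robustly stabilizable if and only if
\[
 b<8/3.
\]
For $3\sqrt3/2\le b<8/3$, neither plant can be stabilized alone.
\end{example}

\subsection{Necessity of probing}

\begin{theorem}\label{thm:probing}
Let $\theta^0$ be regular, and suppose that plant $i$, considered alone, is not
locally robustly stabilizable at $\theta^0$. Let a law robustly stabilize
\eqref{eq:system} over a neighborhood $\mathcal V$ of $\theta^0$. For every
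$B>0$ there are a closed-loop trajectory, with $\theta\in\mathcal V$ and
disturbances satisfying \eqref{eq:disturbance}, and a time $t$ such that
\[
 y^j_0=0,\qquad y^j_{s+1}=f_j(\theta^0,y^j_s)+u^j_s
 \qquad(j\ne i,\ s<t),
\]
and $\max_{j\ne i}|y^j_t|>B$. In particular, the law is not of the
certainty-equivalence form $u^j_t=-f_j(\hat\theta^j_t,y^j_t)$, $j\in I$, for any
choice of the estimates $\hat\theta^j_t$.
\end{theorem}

On this trajectory the other plants start at rest and follow their nominal
undisturbed dynamics. They leave the origin only because the controller pushes
them.

\subsection{Gaussian noise}

\begin{theorem}\label{thm:gauss}
Let the $w^i_t$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$, and
let $\theta^0$ be regular.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \textup{(A)} and \eqref{eq:C} hold at $\theta^0$, there are a
neighborhood $\mathcal V$ of $\theta^0$ and a Borel law such that
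$n^{-1}\sum_{t=1}^n|y_t-w_t|^2\to0$ almost surely, for every
$\theta\in\mathcal V$ and every $y_0$.
\item If \eqref{eq:C} fails at $\theta^0$, then for every neighborhood
$\mathcal V$ there are $z>1$ and $y_0$ with the following property. For every
Borel law, some $\theta\in\mathcal V$ gives $\log|y_t|\ge z^t$ for all $t$ with
probability at least $1/2$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{sec:positive}

Fix a regular point $\theta^0$ satisfying (A) and \eqref{eq:C}. In this section
all orders are evaluated at $\theta^0$, and $\underline b$ and $\overline b$ are
the smallest and largest exponents there. A \emph{box} is a product of
nondegenerate compact intervals that consists of regular points. States will be
of size $R^x$ for a large number $R$, and we call $x$ their level.

\subsection{Levels and prediction errors}

For two lists $\gamma$ and $x$ of equal length, let $\langle\gamma,x\rangle$ be
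the sum of the products of their entries after both are sorted decreasingly. By
the rearrangement inequality, this is the largest such sum over all pairings.
Let $\alpha$ be a list of $n\ge0$ positive numbers, let $\beta>0$, and write
$\alpha\cup\beta$ for the list with $\beta$ added. For
$x_1\ge\cdots\ge x_{n+1}\ge0$ and $x_0\ge0$, define
\begin{align*}
 \Gamma_{\alpha,\beta}(x_0;x)
 &=\langle\alpha\cup\beta,(x_0,x_1,\ldots,x_n)\rangle
   -\langle\alpha,(x_1,\ldots,x_n)\rangle,\\
 \Pi_{\alpha,\beta}(x)&=\Gamma_{\alpha,\beta}(x_{n+1};x).
\end{align*}
Roughly, observations at the levels $x$ determine a parameter of order $\beta$
to accuracy $R^{-\Pi}$, in the presence of private parameters of orders
$\alpha$. An error in that parameter is multiplied by $R^\Gamma$ in a
prediction at level $x_0$.

Both functions are nondecreasing in $\beta$, and $\Gamma$ is nondecreasing in
$x_0$. The sorted entries of $\alpha\cup\beta$ and $\alpha$ interlace, which
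gives two further facts.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item $\Pi_{\alpha,\beta}$ is a linear form in $x$, with nonnegative
coefficients whose sum is $\beta$.
\item For $x_0\ge x_1$, $\Gamma_{\alpha,\beta}$ is a linear form in which
$x_1,\ldots,x_n$ have nonpositive coefficients.
\end{enumerate}
For $z\ge1$ and $x_r=z^{-r}$, put
$\pi_{\alpha,\beta}(z)=\Pi_{\alpha,\beta}(x)>0$. The definitions give
\begin{equation}\label{eq:geometric}
 \Gamma_{\alpha,\beta}(1;x)=\pi_{\alpha,\beta}(z)+Q_{\alpha\cup\beta}(z).
\end{equation}

Divide the plants into classes of alike plants, and let $c(i)$ be the class of
plant $i$. For a class $c$, let $\alpha^c$ list the private orders of any one
of its plants, and let $n_c$ be the length of this list. If the class uses the
shared coordinate $q$, with order $\beta_{cq}$, write $\Gamma_{cq}$,
$\Pi_{cq}$, and $\pi_{cq}$ for the functions belonging to
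$(\alpha^c,\beta_{cq})$.

A \emph{window} $x=(x^c)_c$ assigns levels $x^c_1\ge\cdots\ge x^c_{n_c+1}>0$ to
each class. Put $p_q(x)=\max_c\Pi_{cq}(x^c)$, over the classes that use $q$.
Let $E_c(x_0;x)$ be the largest of the numbers
\begin{gather}
 \langle\alpha^c,(x_0,x^c_1,\ldots,x^c_{n_c-1})\rangle
 -\langle\alpha^c,(x^c_1,\ldots,x^c_{n_c})\rangle,
 \label{eq:E-private}\\
 \Gamma_{cq}(x_0;x^c)-p_q(x),
 \qquad q\text{ shared and used by }c,
 \label{eq:E-shared}
\end{gather}
where \eqref{eq:E-private} is omitted if $n_c=0$. The function $E_c$ is
continuous and positively homogeneous in $(x_0,x)$. It is
$\overline b$-Lipschitz in $x_0$.

Call a family of real numbers \emph{generic} if it is linearly independent over
the field generated by the exponents at $\theta^0$. This field is countable, so
generic families are dense. The following lemma is the only place where (A) is
used. Its proof is in Appendix~\ref{app:determinants}.

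\begin{lemma}\label{lem:error}
There is $\eta\in(0,1/2)$ with the following property. Let $x$ be a window with
entries at least $1$, let $X>0$, and let $(\lambda^i_r)$ be generic with
$|\lambda^i_r-x^{c(i)}_r|\le\eta$ for $i\in I$ and $1\le r\le n_{c(i)}+1$. Then
there are $R_0$ and a box $V$ with $\theta^0$ in its interior such that the
following holds for $R\ge R_0$ and $\theta,\theta'\in V$. Put
$g_i=f_i(\theta,\cdot)-f_i(\theta',\cdot)$. If, for all $i$ and $r$,
$|g_i|\le2\log R$ at some point of $[R^{\lambda^i_r}/2,2R^{\lambda^i_r}]$, then
\[
 |g_i(y)|\le R^{E_{c(i)}(x_0;x)+1}
 \qquad(i\in I,\ 0\le x_0\le X,\ |y|\le R^{x_0}).
\]
\end{lemma}

\subsection{The pulse schedule}

Let $\bar n=1+\max_cn_c$. Given positive numbers $\ell^c_t$ and $t>\bar n$, let
$\ell[t]$ be the window obtained by sorting
$(\ell^c_{t-1},\ldots,\ell^c_{t-n_c-1})$ for each $c$.

\begin{lemma}\label{lem:schedule}
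There are $T>2\bar n$ and numbers
$\ell^c_t\ge3+\overline b+2/\underline b$, $1\le t\le T$, such that for every
class $c$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ell^c_{t+1}\ge\overline b\,\ell^c_t+3$ for $1\le t\le\bar n$;
\item $\ell^c_{t+1}\ge E_c(\ell^c_t;\ell[t])+3$ for $\bar n<t<T$;
\item $\ell^c_t=\ell^c_T$ for $T-\bar n\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity, it suffices to find positive numbers that satisfy (c) and
satisfy (a) and (b) strictly with $0$ in place of $3$.

For $z\ge1$, let $\mathcal U(z)$ be the set of positive vectors $v=(v_c)$ such
that
\begin{equation}\label{eq:weights}
 \bigl(\pi_{cq}(z)+Q_{\alpha^c\cup\beta_{cq}}(z)-z\bigr)v_c
 <\max_{c'\text{ uses }q}\pi_{c'q}(z)v_{c'}
\end{equation}
for every class $c$ and every shared $q$ that it uses. Condition \eqref{eq:C}
for singletons gives $Q_{\alpha^c}(z)<z$. By \eqref{eq:geometric}, the
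geometric array $\ell^c_{t+r}=v_cz^r$, $-\bar n\le r\le1$, therefore satisfies
$\ell^c_{t+1}>E_c(\ell^c_t;\ell[t])$ whenever $v\in\mathcal U(z)$.

We claim that $\mathcal U(z)$ is nonempty. Condition \eqref{eq:C} also holds at
$z=1$, since $P_\gamma(1)=1$. Put $S_1=I$. While $S_k$ is nonempty, choose
$i\in S_k$ with $P_{\gamma(i,S_k)}(z)>0$, put $c_k=c(i)$, and remove this class
from $S_k$ to obtain $S_{k+1}$. Set $v_{c_k}=A^{-k}$. Let $q$ be a shared
coordinate used by $c_k$. If an earlier class uses $q$, then
\eqref{eq:weights} holds for large $A$. Otherwise $q$ is internal to $S_k$.
Then $Q_{\alpha^{c_k}\cup\beta_{c_kq}}(z)\le Q_{\gamma(i,S_k)}(z)<z$, and
\eqref{eq:weights} holds by taking $c'=c_k$. This proves the claim.

If $v,v'\in\mathcal U(z)$ and $s\ge0$, the coordinatewise maximum $v\vee sv'$
belongs to $\mathcal U(z)$. The paths $v\vee sv'$ and $sv\vee v'$,
$0\le s\le1$, show that $\mathcal U(z)$ is path connected. Also, a vector in
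$\mathcal U(z)$ belongs to $\mathcal U(z')$ for all $z'\ge1$ near $z$. Fix
$Z>\max\{1,\overline b\}$ and cover $[1,Z]$ by finitely many such intervals. We
obtain a continuous path $(z(s),v(s))$, $0\le s\le1$, with $z(0)=Z$, $z(1)=1$,
and $v(s)\in\mathcal U(z(s))$.

Choose $0=s_1\le\cdots\le s_T=1$ with increments at most $\delta$, such that
$s_t=0$ for $t\le\bar n+1$ and $s_t=1$ for $t\ge T-\bar n$. Put
\[
 \kappa_1=1,\qquad\kappa_{t+1}=z(s_t)\kappa_t,\qquad
 \ell^c_t=\kappa_tv_c(s_t).
\]
Then (c) and the strict form of (a) hold. As $\delta\to0$, the difference
between $\ell^c_{t+r}/\kappa_t$ and $v_c(s_t)z(s_t)^r$ tends to zero, uniformly
in $t$ and $-\bar n\le r\le1$. The strict form of (b) holds on the compact
family of geometric arrays along the path. By continuity and homogeneity, it
holds for $\ell$ when $\delta$ is small.
\end{proof}

\subsection{Feedback law and state bound}

\begin{proposition}\label{prop:pulses}
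There are a box $V$ with $\theta^0$ in its interior and constants $T$, $K\ge1$,
and $R_0$ such that, for every integer $R\ge R_0$, some Borel law $\mu^R$ has
the following property. If $\theta\in V$, $|y_0|\le R$, and $|w_s|\le\log R$
for $1\le s\le t$, then $|y_t|\le R^K$. If also $t\ge T+2$, then
$|y_t-w_t|\le1/R$.
\end{proposition}

\begin{proof}
Take the schedule of Lemma~\ref{lem:schedule}. Let
$0<\eta'\le\min\{\eta,1/(2\overline b)\}$, and choose generic numbers
$\lambda^i_t$ with $|\lambda^i_t-\ell^{c(i)}_t|\le\eta'$. Put
$X=1+\max\ell^c_t$. Choose $V$ and $R_0$ so that Lemma~\ref{lem:error} applies
to each window $\ell[t]$, $\bar n<t\le T$, with the corresponding
$\lambda^i_s$. After shrinking $V$ and enlarging $R_0$, we also have
\begin{equation}\label{eq:crude}
 |f_i(\theta,y)-f_i(\theta',y)|\le R^{\overline bx_0+1}
 \qquad(\theta,\theta'\in V,\ 0\le x_0\le X,\ |y|\le R^{x_0}).
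\end{equation}

Set $r^i_t=R^{\lambda^i_t}$ for $1\le t\le T$ and $r^i_t=0$ for $t>T$. Define
\begin{gather*}
 V_t=\{\theta'\in V:|y^j_{s+1}-u^j_s-f_j(\theta',y^j_s)|\le\log R
 \text{ for all }j\in I,\ s<t\},\\
 u^i_t=r^i_{t+1}-\max_{\theta'\in V_t}f_i(\theta',y^i_t),
\end{gather*}
and put $u_t=0$ if $V_t$ is empty. By compactness, the maximum, taken to be
$-\infty$ on the empty set, is upper semicontinuous in the data. Hence the law
is Borel.

As long as the disturbance bound holds, $\theta\in V_t$ and
\[
 y^i_{t+1}=r^i_{t+1}+w^i_{t+1}+\varepsilon^i_t,
 \qquad
 \varepsilon^i_t=f_i(\theta,y^i_t)-f_i(\theta',y^i_t)
\]
for some $\theta'\in V_t$. The drifts at $\theta$ and $\theta'$ differ by at
most $2\log R$ at every earlier state of every plant.

We show by induction that $r^i_t/2\le y^i_t\le2r^i_t$ for $1\le t\le T$. Write
$c=c(i)$. For large $R$, this bound gives $|y^i_t|\le R^{\ell^c_t+2\eta'}$. If
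$0\le t<T$ and the bound holds at times $1,\ldots,t$, then
\[
 |\varepsilon^i_t|\le R^{\ell^c_{t+1}-1}.
\]
For $t=0$ this follows from \eqref{eq:crude} and $|y_0|\le R$. For
$1\le t\le\bar n$ it follows from \eqref{eq:crude} and (a), and for $t>\bar n$
from Lemma~\ref{lem:error} and (b). Since $\eta'<1/2$, we get
$|\varepsilon^i_t|+\log R\le r^i_{t+1}/2$ for large $R$. This completes the
induction.

For $t\ge T$, apply Lemma~\ref{lem:error} with the window $\ell[T]$. By (c),
all entries of this window for class $c$ equal $\ell^c_T$, so
$p_q\ge\beta_{cq}\ell^c_T$. Formulas \eqref{eq:E-private} and
\eqref{eq:E-shared} then give
\[
 E_c(x_0;\ell[T])\le-\underline b\,(\ell^c_T-x_0),
 \qquad0\le x_0\le\ell^c_T.
\]
Thus $|\varepsilon^i_T|\le R^2$ and $|y_{T+1}|\le R^3$. If $t>T$ and
$|y_t|\le R^3$, then
$|\varepsilon^i_t|\le R^{1-\underline b(\ell^c_T-3)}\le1/R$, and hence
$|y_{t+1}|\le R^3$. The proposition follows with $K=X$.
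\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Cover $\mathcal P$ by the interiors of finitely many boxes
$V^{(1)},\ldots,V^{(h)}$ from Proposition~\ref{prop:pulses}, and let
$\mathcal V$ be their union. Take common constants $T$, $K$, and $R_0$. The law
runs in phases. Phase $k$ starts at time $t_k$, with $t_1=0$. It discards the
earlier data and applies $\mu^R$ for $V^{(k)}$, with
$R=\lceil\max\{R_0,e^W,|y_{t_k}|\}\rceil$. The next phase starts at the first
time $t\ge t_k+T+2$ with $|y_t|>W+1$. The last phase is never ended.

If $\theta\in V^{(k)}$, phase $k$ satisfies $|y_t|\le W+1$ for all
$t\ge t_k+T+2$. Hence $|y_t|>W+1$ at no more than $h(T+3)$ times. In every
phase, the form of the input gives
$|y_{t+1}|\le C(1+\max_{s\le t}|y_s|)^C$ for a constant $C$ that is uniform
over $\mathcal V$. Applying this bound at those exceptional times proves the
theorem.
\end{proof}

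\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:negative}

In this section orders are evaluated at the running parameter $\theta$, and
levels are natural logarithms. On a box, the ordering of the exponents of each
plant does not change. The functions $\Gamma$ and $\Pi$ are therefore affine in
$\theta$ for fixed levels. Write $\partial_q=\partial/\partial\theta_q$.

The next lemma, proved in Appendix~\ref{app:determinants}, hides a change in
one coordinate behind other coordinates of the same plant.

\begin{lemma}\label{lem:hide}
For every box $V$ there are $x_*\ge2$ and $K$ with the following property. Let
plant $j$ use a set $J$ of $n\ge0$ coordinates, with orders $\alpha$, and a
coordinate $q\notin J$, with order $\beta$. Let
$L\ge x_1\ge\cdots\ge x_{n+1}\ge x_*$. There is a smooth map
$\xi:V\to\R^J$ such that the function
\[
 g(y)=\partial_qf_j(\theta,y)+\sum_{q'\in J}\xi_{q'}(\theta)\,
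 \partial_{q'}f_j(\theta,y)
\]
satisfies, for all $\theta\in V$ and with $\Pi=\Pi_{\alpha,\beta}(x)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\xi|+|\nabla_\theta\xi|\le L^Ke^\Pi$;
\item $|g(y)|\le L^Ke^\Pi$ if $|y|\in\{e^{x_1},\ldots,e^{x_n}\}$ or
$|y|\le e^{x_{n+1}}$;
\item $|g(y)|\ge L^{-K}\exp\Gamma_{\alpha,\beta}(x_0;x)$ if
$x_0=\log|y|\in[x_1+1,L]$.
\end{enumerate}
\end{lemma}

We treat bounded and Gaussian disturbances by one random experiment. The
parameter $\theta$ has a density $\rho$. Given $\theta$ and the past, the
observations $o^j_t=y^j_{t+1}-u^j_t$, $j\in I$, are independent, with densities
$\varphi(\,\cdot-f_j(\theta,y^j_t))$ relative to a measure $\nu$. In the
\emph{Gaussian case}, $\nu$ is Lebesgue measure and $\varphi$ is the
$N(0,\sigma^2)$ density. In the \emph{bounded case}, $\nu$ is counting measure
on $W\mathbb Z$ and
\[
 \varphi(o)=\cos^2\Bigl(\frac{\pi o}{2W}\Bigr)\mathbf 1_{\{|o|\le W\}}.
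\]
In both cases $\varphi$ is continuously differentiable, and
\begin{equation}\label{eq:kernel}
 \int\varphi(o-a)\,\nu(do)=1,
 \qquad
 \sup_{a\in\R}\int|\varphi'(o-a)|\,\nu(do)<\infty.
\end{equation}
In the bounded case, $w^j_{t+1}=o^j_t-f_j(\theta,y^j_t)$ satisfies
\eqref{eq:disturbance}. For a fixed initial state there are only countably many
histories of each length, so the law need not be measurable.

\begin{proposition}\label{prop:escape}
Let \eqref{eq:C} fail at a regular point $\theta^0$, and let $\mathcal V$ be a
neighborhood of $\theta^0$. In either case there are $z>1$, $Y>0$, and a
density $\rho$ supported in $\mathcal V$ such that
\[
 \mathbb P\bigl(\log|y_t|\ge z^t\text{ for all }t\ge0\bigr)\ge\tfrac12
\]
for every initial state with $\min_i|y^i_0|\ge Y$ and every feedback law,
assumed Borel in the Gaussian case.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1: The coordinates to be moved.}
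Choose $S$ and $z>1$ that violate \eqref{eq:C}. Suppose first that every plant
in $S$ uses an internal coordinate. For $i\in S$, let $q(i)$ be one of largest
order in plant $i$, and let $J_i$ be the set of private coordinates of that
plant. If instead some $i\in S$ uses no internal coordinate, then
$\gamma(i,S)$ is its list of private orders. This list is nonempty, because
$P_{\gamma(i,S)}(z)\le0$. Replace $S$ by $\{i\}$, let $q(i)$ be any private
coordinate of plant $i$, and let $J_i$ consist of the remaining ones.

Let $\alpha^i$ list the orders of $J_i$, and put $n_i=|J_i|$ and
$\beta_i=\beta_{i,q(i)}$. Write $\Gamma_i$, $\Pi_i$, and $\pi_i$ for the
functions belonging to $(\alpha^i,\beta_i)$, and put
$Q_i=Q_{\alpha^i\cup\beta_i}$. Choose a box $V\subset\mathcal V$ whose lowest
corner is $\theta^0$. No exponent on $V$ is below its value at $\theta^0$.
Hence, for all $\theta\in V$ and $i\in S$,
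\begin{gather}
 Q_i(z)\ge z,\label{eq:trap}\\
 \text{every plant $j$ that uses $q(i)$ lies in $S$ and has }
 \beta_{j,q(i)}\le\beta_j.\label{eq:closed}
\end{gather}
Let $\rho$ be a continuously differentiable density with compact support in the
interior of $V$. The constants below do not depend on $\theta\in V$, the law, or
$y_0$.

\medskip
\noindent\textbf{Step 2: A lower bound for the next state.}
Put $L^j_s=\max\{x_*,\log|y^j_s|\}$. At time $t$, let
$x^j_1\ge\cdots\ge x^j_{n_j+1}$ be the largest of $L^j_0,\ldots,L^j_{t-1}$,
completed by copies of $x_*$ if necessary. Define
\[
 \bar L=\max_{j\in S,\ s\le t}L^j_s,
 \qquad
 \Psi^i_t=\Gamma_i(L^i_t;x^i)-\max_{j\in S}\Pi_j(x^j).
\]
We show that, for some $K$, the following holds with probability at least
$1/2$ for all $t\ge0$ and $i\in S$ simultaneously:
\begin{equation}\label{eq:next}
 L^i_t\ge x^i_1+1
 \quad\Longrightarrow\quad
 |y^i_{t+1}|\ge(\bar L+t)^{-K}e^{\Psi^i_t}-K(1+t).
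\end{equation}

Fix $t$ and $i$, and let $o=(o^j_s)_{j\in I,\,s<t}$. The states and inputs up
to time $t$ are functions of $o$. The joint density of $\theta$ and $o$ is
\[
 F(\theta,o)=\rho(\theta)\prod_{j\in I,\ s<t}
 \varphi\bigl(o^j_s-f_j(\theta,y^j_s)\bigr).
\]
Fix $o$ with $L^i_t\ge x^i_1+1$. For each plant $j$ that uses $q(i)$, apply
Lemma~\ref{lem:hide} to $J_j$, $q(i)$, $x^j$, and $\bar L$, and call the
resulting map $\xi^j$. Define a vector field $X^0$ on $V$. Its component $q(i)$
is $1$, its components in these disjoint sets $J_j$ are $\xi^j$, and its other
components are zero. Put
\[
 Z=\sum_{j\in S}e^{\Pi_j(x^j)},
 \qquad
 X=\bar L^{-K_1}Z^{-1}X^0,
 \qquad
 D=\bar L^{-K_2}Z^{-1}e^{\Gamma_i(L^i_t;x^i)}.
\]
The gradients of $\log Z$ and $\log D$ in $\theta$ are $O(\bar L)$. By
\eqref{eq:closed} and monotonicity in $\beta$, the number $e^\Pi$ in
Lemma~\ref{lem:hide} is at most $Z$ for each of these plants. Every earlier
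state of such a plant is covered by part (b) of the lemma. The drift of any
other plant has derivative zero along $X$. Since $\bar L\ge2$, we can choose
$K_1$, and then $K_2$, so large that on $V$
\begin{gather*}
 |X|\le1,\qquad|\operatorname{div}X|\le1,\qquad|X\cdot\nabla\log D|\le1,\\
 |X\cdot\nabla f_j(\theta,y^j_s)|\le1\quad(j\in I,\ s<t),
 \qquad
 |X\cdot\nabla f_i(\theta,y^i_t)|\ge D.
\end{gather*}
The last derivative has constant sign because $V$ is connected. Replacing $X$
by $-X$ if necessary, we take it to be positive.

Let $\omega(\theta)=f_i(\theta,y^i_t)+u^i_t$ and $0<\delta\le1/2$. Let $G$ be
the function $\omega/(\delta D)$ truncated to $[-1,1]$. It is Lipschitz on $V$.
Where $|\omega|<\delta D$,
\[
 X\cdot\nabla G=\frac{X\cdot\nabla\omega}{\delta D}-G\,X\cdot\nabla\log D
 \ge\frac1\delta-1\ge\frac1{2\delta},
\]
and $\nabla G=0$ almost everywhere else. Integration by parts gives
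\[
 \int_{\{|\omega|<\delta D\}}F\,d\theta
 \le2\delta\int F\,X\cdot\nabla G\,d\theta
 \le2\delta\int|\operatorname{div}(FX)|\,d\theta.
\]
The last integrand is at most $(\rho+|\nabla\rho|)\prod\varphi$ plus $Nt$ terms,
each obtained from $F$ by replacing one factor $\varphi$ with $|\varphi'|$.
This bound does not involve $X$. Integrating it over $o$ in reverse order of
time and using \eqref{eq:kernel}, we find
\[
 \mathbb P\bigl(L^i_t\ge x^i_1+1,\ |\omega|<\delta D\bigr)\le C\delta(1+t).
\]
Take $\delta=c_0(1+t)^{-3}$ with $c_0$ small. The sum of these probabilities
over $i$ and $t$ is at most $1/4$. For large $K$, we also have
$|w_{t+1}|\le K(1+t)$ for all $t$ with probability at least $3/4$. Since
$y^i_{t+1}=\omega+w^i_{t+1}$ and $D\ge\bar L^{-K_2}e^{\Psi^i_t}/N$, this proves
\eqref{eq:next}.

\medskip
\noindent\textbf{Step 3: Comparison with an escaping profile.}
Fix an outcome on which \eqref{eq:next} holds. Since $Q_j(1)=0$, there is
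$\epsilon\in(0,1)$ such that $\zeta=z^\epsilon$ satisfies $Q_j(\zeta)\le1/2$
for all $j\in S$ and $\theta\in V$. Define
\[
 \Lambda_j(\tau)=\frac{\tau}{\pi_j(z)}-\frac{\tau^\epsilon}{\pi_j(\zeta)}.
\]
The numbers $\pi_j(z)$ and $\pi_j(\zeta)$ are bounded above and away from zero
on $V$. Choose $M_*\ge1$ so large that, for $\tau\ge M_*z^{-n_j-1}$, the
function $\Lambda_j$ is strictly increasing, exceeds $x_*$ and
$\tau/(2\pi_j(z))$, and satisfies $\Lambda_j(z\tau)\ge\Lambda_j(\tau)+1$.

We claim that, after enlarging $M_*$, the following holds for all $M\ge M_*$
and $t\ge0$. If
\begin{equation}\label{eq:below}
 L^j_s\le\Lambda_j(Mz^s)\qquad(j\in S,\ s\le t),
\end{equation}
with equality for $(j,s)=(i,t)$, then $L^i_{t+1}\ge\Lambda_i(Mz^{t+1})$.

Put $\tau=Mz^t$. By \eqref{eq:below}, $x^j_r\le\Lambda_j(\tau z^{-r})$ for
$r\le n_j+1$. In particular $L^i_t\ge x^i_1+1$. Note that
\[
 \Lambda_j(\tau z^{-r})
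 =\frac{\tau}{\pi_j(z)}z^{-r}-\frac{\tau^\epsilon}{\pi_j(\zeta)}\zeta^{-r}.
\]
Thus (L1) gives $\Pi_j(x^j)\le\tau-\tau^\epsilon$ for every $j\in S$. By (L2)
and \eqref{eq:geometric},
\[
 \Gamma_i(L^i_t;x^i)\ge\tau-\tau^\epsilon
 +\frac{Q_i(z)}{\pi_i(z)}\tau-\frac{Q_i(\zeta)}{\pi_i(\zeta)}\tau^\epsilon.
\]
Subtracting and using \eqref{eq:trap}, we obtain
\[
 \Psi^i_t\ge\frac{z\tau}{\pi_i(z)}-\frac{\tau^\epsilon}{2\pi_i(\zeta)}
 \ge\Lambda_i(z\tau)+\frac{\tau^\epsilon}{2\pi_i(\zeta)}.
\]
Moreover, $\bar L=O(\tau)$ and $t\le\log\tau/\log z$. For large $M_*$, the term
in $\tau^\epsilon$ therefore absorbs both losses in \eqref{eq:next}. This
proves the claim.

Let $M_t$ be the least $M\ge M_*$ that satisfies \eqref{eq:below}. If $Y$ is
large, then $M_0>M_*$, so equality holds for $M_0$ at some pair $(i,0)$.
Suppose that equality holds for $M_t$ at $(i,t)$. If $M_{t+1}=M_t$, the claim
gives equality at $(i,t+1)$. If $M_{t+1}>M_t$, minimality gives equality at
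some pair $(j,t+1)$. Hence at every time $t$ some $j\in S$ satisfies
\[
 \log|y^j_t|=\Lambda_j(M_tz^t)\ge\frac{M_*z^t}{2\pi_j(z)}.
\]
This is at least $z^t$ when $M_*$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Proposition~\ref{prop:escape} in the bounded case. Almost every outcome
in the escape event consists of a parameter in $\mathcal V$ and a disturbance
sequence satisfying \eqref{eq:disturbance}. The event has positive probability,
so such an outcome exists.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At regular points satisfying (A), condition \eqref{eq:C} decides whether a
collection of power-law plants is locally robustly stabilizable. Each private
parameter enters the polynomial of its plant, while any number of shared
parameters enter as at most one. The loss caused by unknown exponents is thus
partly a cost of learning from one trajectory. Other plants can reduce that
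cost, but only if the controller excites them.

When (A) fails, \eqref{eq:C} remains necessary, but we do not know the exact
criterion. The results also require a known input gain, a central controller,
and exact equality of shared parameters. Communication delays and parameters
that are only approximately equal are not treated.

\appendix

\section{Determinant estimates}\label{app:determinants}

\subsection{Proof of Lemma~\ref{lem:error}}

Let $y^i_r\in[R^{\lambda^i_r}/2,2R^{\lambda^i_r}]$ be the given points. Write
$A\lesssim R^\kappa$ if, for every $\delta>0$, we have
$|A|\le R^{\kappa+\delta}$ uniformly once $V$ is small and $R$ is large. Write
$A\approx R^\kappa$ if also $|A|\ge R^{\kappa-\delta}$. Constants in $O(\eta)$
depend only on the exponents at $\theta^0$ and on the numbers of plants and
terms.

If a term has coefficient and exponent $(a,b)$ at $\theta$ and $(a',b')$ at
$\theta'$, then
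\[
 a\phi_b(y)-a'\phi_{b'}(y)
 =(a-a')\phi_b(y)+(b-b')\,a'\phi_b(y)\int_0^{\log|y|}e^{(b'-b)s}\,ds.
\]
Hence $g_i=\sum_q(\theta_q-\theta'_q)h_{iq}$, where $h_{iq}$ is the function
that multiplies $a-a'$ or $b-b'$ in this identity. We set $h_{iq}(0)=0$, and
$h_{iq}=0$ if plant $i$ does not use $q$. For the coordinates that it uses,
regularity gives
\[
 h_{iq}(y)\lesssim R^{\beta_{iq}x_0}\quad(|y|\le R^{x_0}),
 \qquad
 h_{iq}(y^i_r)\approx R^{\beta_{iq}\lambda^i_r}.
\]
Evaluate the two functions of one term at two of the given points $y,\tilde y$,
with levels $\lambda\ne\tilde\lambda$. If the term has nominal exponent
$\beta$, the resulting determinant is
\begin{equation}\label{eq:block}
 \pm a'\phi_b(y)\phi_b(\tilde y)
 \int_{\log y}^{\log\tilde y}e^{(b'-b)s}\,ds
 \approx R^{\beta(\lambda+\tilde\lambda)}.
\end{equation}

\medskip
\noindent\textbf{Shared coordinates.}
Fix a class $c$ with $s\ge1$ shared coordinates. Put $n=n_c$ and
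$\sigma_c=\langle\alpha^c,(x^c_1,\ldots,x^c_n)\rangle$. By (A), we can select
$s$ plants of this class. Let $\mathsf M$ be the matrix with entries
$h_{iq}(y^i_r)$. Its rows are the $s(n+1)$ points of these plants, and its
columns are their $sn$ private and $s$ shared coordinates.

Each nonzero product in the expansion of $\det\mathsf M$ assigns to every row
one term of the drift. Its size is $\approx R^\kappa$, where $\kappa$ is the
sum over the rows of the level times the nominal exponent of the assigned term.
By genericity, different assignments have different values of $\kappa$.

The products with a given assignment sum to $\pm\prod_k\det\mathsf M_k$, where
$\mathsf M_k$ has the rows assigned to term $k$ and the columns belonging to
that term. We check that there is no cancellation in these minors. If the term
has one unknown, $\mathsf M_k$ is diagonal after reordering. If both unknowns
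are private, it is block diagonal with blocks of the form \eqref{eq:block}. If
both are shared, it is one such block, since $a'$, $b$, and $b'$ are then common
to the plants. If one is private and one is shared, a single plant has two rows
and every other plant has one. Expansion along the private columns of those
other plants leaves one block of the form \eqref{eq:block}. So the sum for each
assignment is $\approx R^\kappa$, and the largest $\kappa$ dominates:
$\det\mathsf M\approx R^{\kappa_{\max}}$.

Each plant has $n+1$ rows and $n$ private columns. In a nonzero product it
therefore receives exactly one shared column. It follows that
\[
 \kappa_{\max}=s\sigma_c+\sum_q\Pi_{cq}(x^c)+O(\eta).
\]
Now delete a shared column $q$ and any row. The plant that loses a row can use
only its private columns, and contributes at most $\sigma_c+O(\eta)$. Every
other plant receives one of the remaining shared columns. The cofactor is thus
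$\lesssim R^{\kappa_{\max}-\Pi_{cq}(x^c)+O(\eta)}$. The matrix $\mathsf M$ maps
the relevant coordinates of $\theta-\theta'$ to the values $g_i(y^i_r)$, which
are at most $2\log R$ in magnitude. Cramer's rule, applied in the best class
that uses $q$, gives
\begin{equation}\label{eq:precision}
 \theta_q-\theta'_q\lesssim R^{-p_q(x)+O(\eta)}.
\end{equation}

\medskip
\noindent\textbf{Prediction.}
Let $i$ be any plant, with class $c$ and with $n$ and $\sigma_c$ as above. Let
$\mathsf D$ be the determinant of its $n$ private functions $h_{iq}$ at
$y^i_1,\ldots,y^i_n$, with $\mathsf D=1$ if $n=0$. The preceding argument gives
$\mathsf D\approx R^{\sigma_c+O(\eta)}$. Border this matrix by a row for a point
$y$ with $|y|\le R^{x_0}$ and by a column for $g_i$. Call the new determinant
$\mathsf D'$.

The private part of $g_i$ contributes nothing to $\mathsf D'$. By
\eqref{eq:precision} and the rearrangement inequality, each shared coordinate
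$q$ contributes
\[
 \lesssim R^{\sigma_c+\Gamma_{cq}(x_0;x^c)-p_q(x)+O(\eta)}.
\]
On the other hand, expansion along the new column writes $\mathsf D'$ as
$\pm g_i(y)\mathsf D$ plus $n$ terms. Each of them is a value $g_i(y^i_r)$
times a minor, and is
\[
 \lesssim R^{\langle\alpha^c,(x_0,x^c_1,\ldots,x^c_{n-1})\rangle+O(\eta)}.
\]
Dividing by $\mathsf D$ gives $g_i(y)\lesssim R^{E_c(x_0;x)+O(\eta)}$. Choose
$\eta$ so that the term $O(\eta)$ is at most $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Here the levels are chosen by an arbitrary controller and may be close or
equal. We use the formula of Harish-Chandra \cite{HarishChandra} and Itzykson
and Zuber \cite{ItzyksonZuber}. Let $\Delta(x)=\prod_{r<s}(x_r-x_s)$. For
$\gamma,x\in\R^l$,
\begin{equation}\label{eq:hciz}
 \det(e^{\gamma_qx_r})
 =\frac{\Delta(\gamma)\Delta(x)}{1!\,2!\cdots(l-1)!}
 \int_{U(l)}e^{\gamma\cdot\mathsf x(U)}\,dU,
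 \qquad
 \mathsf x_q(U)=\sum_r|U_{qr}|^2x_r,
\end{equation}
where $dU$ is the Haar probability measure on the unitary group.

For a set $J$ of $l$ coordinates used by plant $j$, let $\beta_J$ be the vector
of their orders, and put
\[
 H_J(x_1,\ldots,x_l)
 =\det\bigl(\partial_qf_j(\theta,e^{x_r})\bigr)_{q\in J,\,r\le l}\big/\Delta(x).
\]
This function extends continuously to repeated levels. Put $H_\varnothing=1$.

\begin{lemma}\label{lem:H}
There are $x_*\ge2$ and $K$ such that, for $\theta\in V$ and
$x\in[x_*,L]^l$,
\[
 |H_J(x)|\ge L^{-K}e^{\langle\beta_J,x\rangle},
 \qquad
 |H_J(x)|+|\nabla_\theta H_J(x)|\le L^Ke^{\langle\beta_J,x\rangle}.
\]
\end{lemma}

\begin{proof}
The function $\partial_qf_j(\theta,e^x)$ is $e^{bx}$ for a coefficient and
$axe^{bx}$ for an exponent. Thus $H_J$ is obtained from \eqref{eq:hciz} by
differentiating once in $\gamma_q$ for each exponent $q\in J$, setting
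$\gamma=\beta_J$, dividing by $\Delta(x)$, and multiplying by the corresponding
coefficients $a$. These coefficients are bounded away from zero on $V$.

Write $\Delta(\gamma)=\pm\Delta'(\gamma)\prod(\gamma_q-\gamma_{q'})$, where the
product is over the terms whose exponent $q$ and coefficient $q'$ both lie in
$J$. By regularity, $\Delta'(\beta_J)$ is bounded away from zero on $V$. Each
factor $\gamma_q-\gamma_{q'}$ vanishes at $\beta_J$, so the derivative in
$\gamma_q$ must fall on it. Let $J'$ be the set of the remaining exponents in
$J$. Up to the factors already mentioned and a constant, $H_J$ equals
\[
 \int_{U(l)}\Omega(U)\,e^{\beta_J\cdot\mathsf x(U)}\,dU,
 \qquad
 \Omega(U)=\Bigl[\prod_{q\in J'}
 \bigl(\partial/\partial\gamma_q+\mathsf x_q(U)\bigr)\Delta'\Bigr](\beta_J).
\]
Since $x_*\le\mathsf x_q(U)\le L$, we have
\[
 \Omega(U)=\Delta'(\beta_J)\bigl(1+O(1/x_*)\bigr)\prod_{q\in J'}\mathsf x_q(U).
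\]
For large $x_*$, the function $\Omega$ therefore has constant sign, and
$c_0\le|\Omega|\le CL^l$.

The matrix $(|U_{qr}|^2)$ is doubly stochastic, so
$\beta_J\cdot\mathsf x(U)\le\langle\beta_J,x\rangle$, with equality at a
permutation matrix. This gives the upper bound on $H_J$. Differentiating the
integral in $\theta$ costs at most a further factor $O(L)$. Within distance
$1/L$ of that permutation matrix,
$\beta_J\cdot\mathsf x(U)\ge\langle\beta_J,x\rangle-C$, and this neighborhood
has measure at least $c_0L^{-l^2}$. This gives the lower bound. Constants are
absorbed into $L^K$ because $L\ge2$.
\end{proof}

To prove Lemma~\ref{lem:hide}, suppose first that $x_1,\ldots,x_n$ are
distinct, and choose $\xi$ so that $g(e^{x_r})=0$ for $r\le n$. Cramer's rule
gives
\[
 \xi_{q'}=\pm\frac{H_{J\cup\{q\}\setminus\{q'\}}(x_1,\ldots,x_n)}
 {H_J(x_1,\ldots,x_n)},
 \qquad
 g(e^{x_0})=\pm\frac{H_{J\cup\{q\}}(x_0,x_1,\ldots,x_n)}
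 {H_J(x_1,\ldots,x_n)}\prod_{r=1}^n(x_0-x_r).
\]
The denominator does not vanish, by Lemma~\ref{lem:H}. For repeated levels,
define $\xi$ by the first formula. The second then holds by continuity.

All orders and levels are positive. Hence removing one entry from
$\alpha\cup\beta$ and removing $x_{n+1}$ from $x$ does not increase
$\langle\alpha\cup\beta,x\rangle$. Lemma~\ref{lem:H} and the first formula now
give (a). The function $g$ is odd and vanishes at $e^{x_1},\ldots,e^{x_n}$. For
$x_*\le\log|y|\le x_{n+1}$, part (b) follows from the second formula and the
monotonicity of $\Gamma$ in $x_0$. For $|y|\le e^{x_*}$, it follows from (a) and
$\Pi\ge0$. In (c) every factor $x_0-x_r$ is at least $1$, so the second formula
and Lemma~\ref{lem:H} give the lower bound. \qed

\section{Proofs of Theorems~\ref{thm:probing} and~\ref{thm:gauss}}

\subsection{Proof of Theorem~\ref{thm:probing}}

Let $\mu$ be the stabilizing law. Choose a box $V\subset\mathcal V$ with
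$\theta^0$ in its interior such that
\[
 |f_j(\theta,y)-f_j(\theta^0,y)|\le W
 \qquad(\theta\in V,\ j\ne i,\ |y|\le B).
\]
Define a law for plant $i$ alone by running $\mu$ on the actual state of plant
$i$ and on simulated states
\[
 y^j_0=0,\qquad y^j_{s+1}=f_j(\theta^0,y^j_s)+u^j_s,\qquad j\ne i.
\]
By Corollary~\ref{cor:local} with $N=1$, plant $i$ alone violates \eqref{eq:C}.
Theorem~\ref{thm:main}(ii) then gives $\theta\in V$, an initial state, and a
disturbance for plant $i$ under which $y^i_t$ is unbounded.

As long as the simulated states stay in $[-B,B]$, they are also the states of
the actual plants with parameter $\theta$ and disturbances
$w^j_{s+1}=f_j(\theta^0,y^j_s)-f_j(\theta,y^j_s)$. These disturbances satisfy
\eqref{eq:disturbance}. If the simulated states stayed there forever, $\mu$
would not be stabilizing. Let $t$ be the first exit time, and continue with
zero disturbances after it. This is the required trajectory. Since
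$f_j(\cdot,0)=0$, a certainty-equivalence law would keep all simulated states
at zero. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

For (i), we use stages of doubling length, as in \cite{LiuGain}. Let
$\mathcal V$ be the box of Proposition~\ref{prop:pulses}, and put $u_0=0$. At
time $2^k$, $k\ge0$, discard the earlier data and apply $\mu^{R_k}$ for $2^k$
steps, where
\[
 R_k=\bigl\lceil\max\{R_0,\exp(k^{2/3}),|y_{2^k}|\}\bigr\rceil.
\]
The probability that $|w_t|>k^{2/3}$ for some $2^k<t\le2^{k+1}$ is at most
$2^{k+1}N\exp(-k^{4/3}/(2\sigma^2))$, which is summable. Almost surely,
Proposition~\ref{prop:pulses} therefore applies throughout every sufficiently
late stage. Such a stage ends with $|y_{2^{k+1}}|\le k^{2/3}+1$, so
$R_k=\lceil\exp(k^{2/3})\rceil$ for all large $k$. For these $k$,
\[
 \sum_{2^k<t\le2^{k+1}}|y_t-w_t|^2\le4(T+1)R_k^{2K}+2^kR_k^{-2}=o(2^k).
\]
Summing over the stages proves (i).

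For (ii), apply Proposition~\ref{prop:escape} in the Gaussian case, with
$y^i_0=Y$ for all $i$. The escape probability, averaged over $\theta$, is at
least $1/2$. Hence it is at least $1/2$ for some $\theta\in\mathcal V$. \qed

\begin{thebibliography}{99}

\bibitem{Feldbaum}
A.~A. Feldbaum, Dual control theory I, \emph{Autom. Remote Control} 21 (1960),
874--880.

\bibitem{GillLevit}
R.~D. Gill and B.~Y. Levit, Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{Guo1997}
L.~Guo, On critical stability of discrete-time adaptive nonlinear control,
\emph{IEEE Trans. Automat. Control} 42 (1997), 1488--1499.

\bibitem{HarishChandra}
Harish-Chandra, Differential operators on a semisimple Lie algebra,
\emph{Amer. J. Math.} 79 (1957), 87--120.

\bibitem{Ho}
D.~Ho, Consistent model chasing is minimax optimal: the exact value of scalar
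adversarial adaptive control under large parametric uncertainty,
arXiv:2608.13651, 2026.

\bibitem{ItzyksonZuber}
C.~Itzykson and J.-B. Zuber, The planar approximation. II, \emph{J. Math.
Phys.} 21 (1980), 411--421.

\bibitem{LeeEtAl}
B.~D. Lee, L.~F. Toso, T.~T. Zhang, J.~Anderson, and N.~Matni, Regret analysis
of multi-task representation learning for linear-quadratic adaptive control,
arXiv:2407.05781, 2024.

\bibitem{LiShi}
B.~Li and G.~Shi, Feedback capacity over networks, arXiv:1701.03186, 2017.

\bibitem{LiGuo2011}
C.~Li and L.~Guo, On feedback capability in a class of nonlinearly
parameterized uncertain systems, \emph{IEEE Trans. Automat. Control} 56 (2011),
2946--2951.

\bibitem{LiLam2013}
C.~Li and J.~Lam, Stabilization of discrete-time nonlinear uncertain systems by
feedback based on LS algorithm, \emph{SIAM J. Control Optim.} 51 (2013),
1128--1151.

\bibitem{LiXie2006}
C.~Li and L.-L. Xie, On robust stability of discrete-time adaptive nonlinear
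control, \emph{Systems Control Lett.} 55 (2006), 452--458.

\bibitem{LiXieGuo2006}
C.~Li, L.-L. Xie, and L.~Guo, A polynomial criterion for adaptive
stabilizability of discrete-time nonlinear systems, \emph{Commun. Inf. Syst.} 6
(2006), 273--298.

\bibitem{LiuExponent}
Z.~Liu, Fundamental limits of adaptive stabilization with an unknown growth
exponent, arXiv:2609.02740, 2026.

\bibitem{LiuGain}
Z.~Liu, A polynomial criterion for adaptive stabilization of discrete-time
stochastic nonlinear systems with an unknown input gain, arXiv:2610.26665,
2026.

\bibitem{LiuLi}
Z.~Liu and C.~Li, Stabilizability theorems on discrete-time nonlinear uncertain
systems, arXiv:2007.11122, 2020.

\bibitem{WensingSlotine}
P.~M. Wensing and J.-J.~E. Slotine, Cooperative adaptive control for
cloud-based robotics, arXiv:1709.07112, 2017.

\bibitem{XieGuo1999}
L.-L. Xie and L.~Guo, Fundamental limitations of discrete-time adaptive
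nonlinear control, \emph{IEEE Trans. Automat. Control} 44 (1999), 1777--1782.

\end{thebibliography}

\end{document}
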